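# Robust Classification Under $\ell_0$ Attack for Gaussian Classes with Unequal Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delgosha, Hassani and Pedarsani determined the optimal error under $\ell_0$ attack, up to logarithmic factors in the budget, for two Gaussian classes with a common diagonal covariance. There the label is carried by individual coordinates. We ask what happens when it is also carried by their correlations, so that every coordinate may be useless on its own. We answer this for any two Gaussian classes with well-conditioned covariances. A greedy elimination assigns a score to each coordinate. The optimal robust error at budget $k$ is then, to any fixed accuracy, the Bayes error that remains after eliminating coordinates of total score of order $k$. The constants depend neither on the dimension nor on the separation of the classes. We also determine, up to constants, the Hamming transport distance between any two such Gaussians. The main tool is a lemma that replaces a sparse coupling by one that also obeys Talagrand's transport inequality.

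## 1 Introduction

An $\ell_0$ adversary may replace up to $k$ coordinates of an input by arbitrary values. Delgosha, Hassani and Pedarsani [DHP21] studied this adversary for the classes $\mathcal N(\pm\mu,\Sigma)$. Their classifier, FilTrun, discards some coordinates and truncates the inner product on the others. Suppose $\Sigma$ is diagonal and $\nu=\Sigma^{-1/2}\mu$ is a unit vector sorted by decreasing magnitude. They show, roughly, that a budget of $|\nu_1|+\dots+|\nu_j|$ is worth the loss of the first $j$ coordinates, up to factors of $\log d$.

Both halves of that argument treat one coordinate at a time. The filter looks at how informative a coordinate is, and the attack equalizes its two marginal laws. Neither applies to the classes $\mathcal N(0,I\pm A)$ when $A$ has zero diagonal, since all the marginals already agree. This suggests the following questions. *Which coordinates are non-robust when the label lies in the covariance? What replaces the sequence $|\nu_i|$? How many coordinates must be changed to turn one Gaussian into another?*

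**Summary of Contributions.** We treat two Gaussian classes with different means and different, non-diagonal covariances of bounded condition number.

- We define scores $r_1,\dots,r_d$ by greedy elimination and prove that they determine the optimal robust error up to a constant factor in the budget (Theorem 4). The classes may be arbitrarily far apart.
- We give a polynomial-time classifier that achieves this error with a logarithmic loss in the budget (Theorem 1). The upper bound with constant loss (Theorem 2) is proved by duality and does not come with an efficient algorithm.
- We show that the least expected number of changes that turns one class into the other is of order $\|\mu\|_1+\|\Sigma_+-\Sigma_-\|_{\rm row}$, for an explicit matrix norm (Theorem 5).
- When the separation is bounded, as in [DHP21], we obtain a square law: $k$ corruptions do as much harm as the deletion of order $k^2$ fixed coordinates (Corollary 1).

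## 2 Problem Formulation

The label $y$ is uniform on $\{\pm1\}$. Given $y=\pm1$, the input $x\in\mathbb R^d$ has law $P_\pm=\mathcal N(\pm\mu,\Sigma_\pm)$. For an integer $k\ge1$ and a Borel classifier $\mathcal C$, let
$$\mathcal L(\mathcal C,k)=\mathbb P\big(\exists x':\ \|x'-x\|_0\le k,\ \mathcal C(x')\ne y\big),\qquad \mathcal L^*(k)=\inf_{\mathcal C}\mathcal L(\mathcal C,k).$$
We assume that
$$I\preceq\Sigma_\pm\preceq\kappa I,\qquad \|\mu\|_\infty\le1. \tag{1}$$
Rescaling coordinates does not change $\mathcal L^*$, so (1) only needs to hold after such a rescaling. The diagonal regime of [DHP21] is the case $\kappa=1$, $\|\mu\|_2=1$. Remark 1 removes the condition on $\mu$, and Remark 2 shows that the condition on $\Sigma_\pm$ cannot simply be dropped.

We also study the Hamming transport distance
$$W_0(P,Q)=\min\{\mathbb E\|X-Y\|_0:\ X\sim P,\ Y\sim Q\}.$$

**Further Related Work.** The published matching bounds for this problem that we know of assume conditionally independent coordinates [DHP21, BDHP22, DHP22]. For attacks bounded in a norm, Gaussian classes with a common covariance are treated in [BCM19, DWR20]. The link between robust error and optimal transport appears in [BCM19, PJ20].

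The distance $W_0$ is an unnormalized form of Ornstein's $\bar d$. Marton [Mar96] bounded it from above by relative entropy, and [LPRT21] used it for mean estimation under coordinate-level corruption. Theorem 5 is the counterpart for $W_0$ of the two-sided estimate for total variation in [DMR18].

**Notation.** We write $\lesssim$ and $\asymp$ for bounds whose constants depend only on $\kappa$. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\|\cdot\|_{\rm HS}$ is the Frobenius norm. For $F\subseteq[d]$, let $P_\pm^F$ be the marginals on $F$ and let $\ell_F=\log(dP_+^F/dP_-^F)$, a polynomial of degree at most two. Let $\mathsf{Bayes}(F)$ be the Bayes error given $x_F$, with no adversary. Finally,
$$J(F)=\mathrm{KL}(P_+^F\|P_-^F)+\mathrm{KL}(P_-^F\|P_+^F)=\mathbb E_+\ell_F-\mathbb E_-\ell_F .$$

## 3 Main Results

### 3.1 Upper Bound on the Optimal Robust Error

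#### 3.1.1 Algorithm Description

**Filtration.** Start from $F_0=[d]$. Obtain $F_j$ from $F_{j-1}$ by deleting a coordinate whose removal decreases $J$ the most. Put
$$r_j=\tfrac12\sqrt{J(F_{j-1})-J(F_j)}\quad(1\le j\le d),\qquad r_{d+1}=0 .$$
This is the backward elimination of Marill and Green [MG63], except that we delete the most useful coordinate. Define the nondecreasing function
$$\mathcal E(K)=\mathsf{Bayes}(F_{\lambda(K)}),\qquad \lambda(K)=\max\{j\le d:\ r_1+\dots+r_j\le K\}.$$
In the diagonal regime, $r_j=|\nu_j|$ and $\mathsf{Bayes}(F_j)=1-\Phi(\|\nu_{[j+1:d]}\|_2)$.

**Truncation.** For a quadratic rule, the effect of one coordinate depends on the others. We therefore truncate the gradient of $\ell_F$ as well as the input. Let $b=C_0\sqrt{\log d}$, where $C_0=C_0(\kappa)$ is large, and let $\delta=\delta(\kappa,\varepsilon)$ be small.

> **Algorithm 1.** Given a corrupted input $x'$ and a threshold $u$:
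>
> 1. Let $j$ be the first index with $4b^2k\,r_{j+1}\le\delta(1+J(F_j))$, and set $F=F_j$.
> 2. Clip each coordinate of $x'_F$ to $[-b,b]$. Let $\hat x$ be a point nearest to the result, in $\ell_1$, in the polytope
> $$\mathcal K=\{z\in\mathbb R^F:\ \|z\|_\infty\le b,\ \|\nabla\ell_F(z)\|_\infty\le b\,r_{j+1}\}.$$
> 3. Return $\mathcal C_u(x')=+1$ if $\ell_F(\hat x)>u$, and $-1$ otherwise.

The divergence $J$ has a closed form and step 2 is a linear program, so the algorithm runs in polynomial time.

#### 3.1.2 Guarantees

**Theorem 1.** *Assume (1), and let $d\ge2$ and $\varepsilon\in(0,\frac12)$. There is $C=C(\kappa,\varepsilon)$ such that, for $u$ uniform on $[0,\varepsilon]$,*
$$\mathbb E_u\,\mathcal L(\mathcal C_u,k)\le \mathcal E\big(Ck\,\log d\,\log(1+J([d]))\big)+\varepsilon+\tfrac1d .$$

The proof is in Appendix B. For the optimal classifier both logarithms disappear.

**Theorem 2.** *Assume (1) and let $\varepsilon\in(0,\frac12)$. There is $C=C(\kappa,\varepsilon)$ such that, for every $k$, some $j$ satisfies*
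$$\mathcal L^*(k)\le\mathsf{Bayes}(F_j)+\varepsilon,\qquad r_1+\dots+r_j\le Ck,\qquad r_i\ge\frac1{Ck}\ \text{ for all } i\le j .$$
*In particular, $\mathcal L^*(k)\le\mathcal E(Ck)+\varepsilon$.*

We outline the proof, which is given in Appendix D. A successful attack yields a coupling that changes coordinate $i$ with some probability $p_i$. The changes may occur exactly when $x_i$ and $\partial_i\ell_F$ are unusually large. A direct estimate of their effect on $\ell_F$ therefore loses a factor $\log(1/p_i)$. We avoid this loss by passing to another coupling of the same two laws, one with a small mean square displacement.

**Lemma 1.** *Let $\gamma$ be a nondegenerate Gaussian on $\mathbb R^n$ with covariance at most $\kappa I$, and let $Q_\pm$ have finite relative entropy with respect to $\gamma$. Suppose some coupling of $Q_+$ and $Q_-$ disagrees in coordinate $i$ with probability $p_i$. Then, for any weights $w_i\ge0$, there is a coupling $(X,Y)$ of $Q_+$ and $Q_-$ such that*
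$$\sum_i w_i\,\mathbb E|\Phi(X_i)-\Phi(Y_i)|\le\sum_iw_ip_i$$
*and*
$$\mathbb E\|X-Y\|_2^2\le4\kappa\big(\mathrm{KL}(Q_+\|\gamma)+\mathrm{KL}(Q_-\|\gamma)\big).$$

The second bound alone is a form of Talagrand's inequality [Tal96]. Our proof, in Appendix C, uses McCann's displacement convexity [McC97]. It also uses the known fact that optimal maps for convex costs have Jacobians with nonnegative eigenvalues [AGS08, §6.2]. The additional observation is that, for a cost that is a sum over coordinates, this property survives the change of variables $x_i\mapsto\Phi(x_i)$. That change makes the cost bounded, so it can be compared with the Hamming cost.

Lemma 1 leads to an inequality at every scale $\theta>0$. For a coupling of $P_+$ and $P_-$ it reads
$$\sum_i r_i^2\,\mathbf 1[r_i\le\theta]\lesssim\sum_i\min(p_i,\theta)^2 .$$
Integrating against $\theta^{-2}d\theta$ gives $\sum_ir_i\lesssim\sum_ip_i$.

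### 3.2 Lower Bound on the Optimal Robust Error: A Strategy for the Adversary

For $F\subseteq[d]$, define the hybrid law $H^F$ as follows. Draw $x_F$ from $P_+^F$, and then draw the other coordinates from their conditional law under $P_-$. Thus $dH^F/dP_-=e^{\ell_F}$, and the coordinates outside $F$ do not help to distinguish $H^F$ from $P_-$.

The adversary leaves class $-1$ alone. It moves class $+1$ along an optimal coupling of $P_+$ with $H^F$, whenever the move is within budget.

**Theorem 3.** *Assume (1). For every $F$ and $k$,*
$$\mathcal L^*(k)\ge\mathsf{Bayes}(F)-\frac{W_0(P_+,H^F)}{2k}.$$
*Moreover, $W_0(P_+,H^F)\lesssim\sqrt{|F^c|\,J([d])}$ for every $F$, and $W_0(P_+,H^{F_j})\lesssim r_1+\dots+r_j$ for every $j$.*

The proof is in Appendix E.

### 3.3 Optimality and Phase Transitions

#### 3.3.1 Comparing the Bounds

Apply Theorem 3 with $j=\lambda(k/C)$ and combine it with Theorem 2. This gives our main result.

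**Theorem 4.** *Assume (1). For every $\varepsilon\in(0,\frac12)$ there is $C=C(\kappa,\varepsilon)$ such that, in every dimension and for every $k$,*
$$\mathcal E(k/C)-\varepsilon\ \le\ \mathcal L^*(k)\ \le\ \mathcal E(Ck)+\varepsilon .$$

The total score can be read off directly from the parameters. For a symmetric matrix $A$, define
$$\|A\|_{\rm row}=\min\Big\{\sum_i\|S_i\|_2:\ S+S^{\mathsf T}=A\Big\},$$
where $S_i$ is the $i$th row of $S$. Each entry $A_{il}$ is split between coordinates $i$ and $l$, and each coordinate pays the Euclidean norm of its share.

**Theorem 5.** *Under (1),*
$$W_0(P_+,P_-)\ \asymp\ r_1+\dots+r_d\ \asymp\ \|\mu\|_1+\|\Sigma_+-\Sigma_-\|_{\rm row}.$$

The proof is in Appendix F.

**Remark 1.** The condition on $\mu$ is only a convenience. In general, delete the coordinates with $|\mu_i|>1$ first, give each the score $1$, and run the filtration on the rest. Theorems 4 and 5 then hold, with $\|\mu\|_1$ replaced by $\sum_i\min(|\mu_i|,1)$. See Appendix F.

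**Remark 2.** The constants must depend on $\kappa$. Take $\mu=\mathbf 1$ and $\Sigma_\pm=\mathbf 1\mathbf 1^{\mathsf T}+\sigma^2I$, and let $\sigma\to0$. The sign of the median has robust error tending to $1-\Phi(1)$ for every $k<d/2$. However, $\sum_ir_i^2\le1$, so $\mathcal E(\sqrt d)=\frac12$.

#### 3.3.2 The Square Law and Examples

Let $\mathsf{Del}(m)=\max\{\mathsf{Bayes}(F):|F^c|\le m\}$. This is the Bayes error after the worst deletion of $m$ fixed coordinates.

**Corollary 1.** *Assume (1) and $J([d])\le J_0$. There is $C=C(\kappa,\varepsilon,J_0)$ such that*
$$\mathsf{Del}(k^2/C)-\varepsilon\le\mathcal L^*(k)\le\mathsf{Del}(Ck^2)+\varepsilon .$$

*Proof.* The lower bound follows from Theorem 3. The index $j$ in Theorem 2 satisfies $j/(Ck)^2\le\sum_ir_i^2\le J_0/4$, which gives the upper bound. ∎

In particular, at bounded separation the $\sqrt d$ barrier of [DHP21] persists.

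**Example 1 (a label carried by a graph).** Let $\mu=0$ and $\Sigma_\pm=I\pm A$. Here $A$ is the adjacency matrix of the complete bipartite graph $K_{m,d-m}$, scaled so that $\|A\|_{\rm HS}=\frac12$, with $m\le d/2$ and $m\to\infty$. After rescaling, (1) holds with $\kappa=3$.

Deleting the smaller side gives $\mathsf{Del}(m)=\frac12$. On the other hand, $\nabla\ell_{[d]}(x)=2A(I-A^2)^{-1}x$, and every row of $A$ has squared norm at most $1/(8m)$. By Lemma 2(b) below, deleting $s$ coordinates lowers $J$ by $O(s/m)$. Pinsker's inequality for $P_+$ and the hybrid law then shows that the Bayes error rises by $O(\sqrt{s/m})$.

So there is a phase transition at $\sqrt m$. The attack is neutralized if $k=o(\sqrt m)$, and $\mathcal L^*(k)\to\frac12$ if $k/\sqrt m\to\infty$.

**Example 2 (two power spectra).** Let $\mu=0$ and let $\Sigma_\pm$ be circulant and satisfy (1). Let $a$ be the root mean square difference of their spectra. Every row of $A=\Sigma_+-\Sigma_-$ has norm $a$. If $S+S^{\mathsf T}=A$, then $da^2=2\langle S,A\rangle\le2a\sum_i\|S_i\|_2$, with equality for $S=A/2$. Hence $W_0(P_+,P_-)\asymp ad$, and $\mathcal L^*(k)\to\frac12$ if $k/(ad)\to\infty$.

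Now suppose $a\sqrt d\to\infty$. By symmetry and Lemma 2, there is $c=c(\kappa)>0$ such that $J(F_j)\gtrsim a^2d$ and $r_{j+1}\gtrsim a$ for all $j\le cd$. Theorem 4 and Lemma 2(c) then give $\mathcal L^*(k)\to0$ if $k=o(ad)$. For fixed $a$, the transition occurs at a budget linear in $d$.

## 4 Conclusion

For well-conditioned Gaussian classes, the description in [DHP21] remains valid once $|\nu_i|$ is replaced by the conditional score $r_i$. In this form it needs neither independence nor equal covariances, and it holds without logarithmic factors. We do not know whether a polynomial-time classifier can attain the constant-factor bound. We have also not tried to optimize the dependence on $\kappa$ and $\varepsilon$.

## Appendix A. Gaussian Estimates

For $i\in F$, define $\rho_i(F)\ge0$ by $\rho_i(F)^2=\mathbb E_+(\partial_i\ell_F)^2+\mathbb E_-(\partial_i\ell_F)^2$.

**Lemma 2.** *Assume (1).*

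*(a) If $p,q$ are Gaussians whose covariances have all eigenvalues $\asymp1$, then*
$$\mathrm{KL}(p\|q)\asymp\mathbb E_p\|\nabla\log(p/q)\|_2^2\asymp\|m_p-m_q\|_2^2+\|\Sigma_p-\Sigma_q\|_{\rm HS}^2 .$$

*(b) For $S\subseteq F$, we have $J(F)-J(F\setminus S)\asymp\sum_{i\in S}\rho_i(F)^2$.*

*(c) We have $\mathbb E_+\ell_F\asymp-\mathbb E_-\ell_F\asymp J(F)$ and $\mathrm{Var}_\pm(\ell_F)\lesssim J(F)$.*

*(d) We have $\rho_i(F_j)\lesssim r_{j+1}$ for all $i\in F_j$. Also, $\sum_{i=l}^nr_i^2\lesssim n\,r_l^2$ for $1\le l\le n\le d$.*

*Proof.* (a) Let $\tau_i$ be the eigenvalues of $\Sigma_q^{-1/2}\Sigma_p\Sigma_q^{-1/2}$. Then
$$2\,\mathrm{KL}(p\|q)=\|\Sigma_q^{-1/2}(m_p-m_q)\|_2^2+\sum_i(\tau_i-1-\log\tau_i),$$
$$\nabla\log(p/q)(x)=\Sigma_q^{-1}(m_p-m_q)+\Sigma_q^{-1}(\Sigma_p-\Sigma_q)\Sigma_p^{-1}(x-m_p).$$
Since $\tau_i\asymp1$, we have $\tau_i-1-\log\tau_i\asymp(\tau_i-1)^2$. Both claims follow.

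(b) Under $P_\pm$, the conditional law of $x_S$ given $x_{F\setminus S}$ is Gaussian with covariance between $I$ and $\kappa I$. The log-ratio of the two conditional densities has gradient $(\partial_i\ell_F)_{i\in S}$. Apply (a) in both directions, average over $x_{F\setminus S}$, and use the chain rule for relative entropy.

(c) The first claim follows from (a). The second follows from the Gaussian Poincaré inequality and (b) with $S=F$.

(d) By (b) and the greedy choice, $\rho_i(F_j)^2\asymp J(F_j)-J(F_j\setminus\{i\})\le4r_{j+1}^2$. For the second claim, apply (b) with $F=F_{l-1}$ and $S=F_{l-1}\setminus F_n$. ∎

We will also use the following bound, valid for $u\ge0$:
$$P_+(\ell_F\le u)+P_-(\ell_F>u)=2\,\mathsf{Bayes}(F)+\mathbb E_+\big[(1-e^{-\ell_F})\mathbf 1[0<\ell_F\le u]\big]\le2\,\mathsf{Bayes}(F)+u. \tag{2}$$

## Appendix B. Proof of Theorem 1

Let $j$ and $F$ be as in Algorithm 1. For $i\le j$ we have $4b^2kr_i>\delta(1+J(F_{i-1}))$. Hence
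$$\sum_{i\le j}r_i\le\frac{b^2k}{\delta}\sum_{i\le j}\frac{J(F_{i-1})-J(F_i)}{1+J(F_{i-1})}\le\frac{b^2k}\delta\log(1+J([d])).$$
It therefore suffices to bound the error by $\mathsf{Bayes}(F)+\varepsilon+1/d$.

Under either class, $x_i$ and $\partial_i\ell_F(x_F)$ are Gaussian, with second moments $\lesssim1$ and $\lesssim r_{j+1}^2$ respectively. For large $C_0$, a union bound gives $x_F\in\mathcal K$ with probability at least $1-1/d$.

On this event, the clipped input is within $2bk$ of $x_F$ in $\ell_1$, so $\|\hat x-x_F\|_1\le4bk$. Since $\mathcal K$ is convex,
$$|\ell_F(\hat x)-\ell_F(x_F)|\le t:=4b^2kr_{j+1}\le\delta(1+J(F)).$$
Consequently,
$$\mathcal L(\mathcal C_u,k)\le\tfrac12P_+(\ell_F\le u+t)+\tfrac12P_-(\ell_F>u-t)+\tfrac1d .$$

Take $\delta$ below a small constant depending on $\kappa$. By Lemma 2(c) and Chebyshev's inequality, there is $J_*=J_*(\kappa,\varepsilon)$ such that both probabilities are at most $\varepsilon$ when $J(F)\ge J_*$.

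Now also require $\delta(1+J_*)\le\varepsilon^2/2$. If $J(F)<J_*$, then $t\le\varepsilon^2/2$. On average over $u$, moving the threshold by $t$ changes each probability by at most $t/\varepsilon$. By (2), the two terms then total at most $\mathsf{Bayes}(F)+\varepsilon/2+t/\varepsilon\le\mathsf{Bayes}(F)+\varepsilon$. ∎

## Appendix C. Proof of Lemma 1

We apply $\Phi$ to vectors coordinatewise. Fix $\eta>0$ and put
$$c(z)=\sum_ih_i(z_i),\qquad h_i(s)=w_i\sqrt{s^2+\eta^2}+\eta s^2 .$$
Each $h_i$ is smooth, and $h_i''$ is bounded above and below by positive constants.

Transport the image of $Q_+$ under $\Phi$ to the image of $Q_-$, with cost $c(u-v)$. Both images are absolutely continuous measures on $(0,1)^n$. By [GM96], the optimal plan is unique and is induced by the map
$$R(u)=u-(\nabla c)^{-1}(\nabla\psi(u)).$$
Here $\psi$ is an infimum of functions $c(\cdot-v)+\text{const}$, and the infimum at $u$ is attained by $v=R(u)$. The same theorem for the reverse problem shows that $R$ is injective on a set of full measure.

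Let $T=\Phi^{-1}\circ R\circ\Phi$, $X\sim Q_+$ and $Y=T(X)$. For $|s|\le1$ we have $w_i|s|\le h_i(s)\le w_i|s|+(w_i+1)\eta$. Comparing with the given coupling, we get
$$\sum_iw_i\,\mathbb E|\Phi(X_i)-\Phi(Y_i)|\le\sum_iw_ip_i+\eta\sum_i(w_i+1). \tag{3}$$

*Step 1: the Jacobian.* The function $\psi$ is semiconcave. By Alexandrov's theorem it is twice differentiable almost everywhere, so $R$ and $T$ are approximately differentiable almost everywhere. At such a point $u$, the function $c(\cdot-R(u))+\text{const}$ touches $\psi$ from above. Hence
$$\nabla^2\psi(u)\preceq\Lambda:=\nabla^2c(u-R(u)).$$
The matrix $\Lambda$ is positive and diagonal, and $\nabla R=\Lambda^{-1}(\Lambda-\nabla^2\psi)$.

The Jacobians of $\Phi$ and $\Phi^{-1}$ are also positive and diagonal. Thus $\nabla T=D_1MD_2$, where $M$ is symmetric positive semidefinite and $D_1,D_2$ are positive and diagonal. This matrix is similar to $(D_1D_2)^{1/2}M(D_1D_2)^{1/2}$, so its eigenvalues are real and nonnegative. By the AM–GM inequality,
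$$\det\frac{I+\nabla T}2\ge\sqrt{\det\nabla T}. \tag{4}$$

*Step 2: the midpoint map is injective.* For $u,u'$ in a set of full measure, put $v=R(u)$ and $v'=R(u')$. Optimality gives
$$0\le c(u-v')+c(u'-v)-c(u-v)-c(u'-v')=\sum_ia_i(u_i-u_i')(v_i-v_i'),$$
where each $a_i>0$ is an average of $h_i''$.

Suppose $x+T(x)=x'+T(x')$ with $x\ne x'$, and take $u=\Phi(x)$, $u'=\Phi(x')$. Since $\Phi$ is strictly increasing, every term on the right is nonpositive and at least one is negative. This is a contradiction.

*Step 3: entropy.* We use the following change of variables formula [AGS08, Lemma 5.5.3]. Let a map $U$ be injective and approximately differentiable on a set of full measure for a density $q$. Then the image measure is absolutely continuous if and only if $\det\nabla U\neq0$ almost surely. In that case its density at $U(x)$ is $q(x)/|\det\nabla U(x)|$.

Apply this to $T$ and to the midpoint map, and write $q_\pm$ for the densities of $Q_\pm$. By (4), $Z=(X+Y)/2$ has a density $q_Z$ satisfying
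$$q_Z(Z)\le\sqrt{q_+(X)\,q_-(Y)}\quad\text{almost surely}.$$
The negative log-density of $\gamma$ has Hessian at least $I/\kappa$. Therefore
$$\log\frac{q_Z}{\gamma}(Z)+\frac{\|X-Y\|_2^2}{8\kappa}\le\frac12\log\frac{q_+}\gamma(X)+\frac12\log\frac{q_-}\gamma(Y).$$
The expectation of the first term is a relative entropy, so it is nonnegative. This proves the second bound of the lemma.

Finally, let $\eta\to0$ along a sequence for which the couplings converge weakly. The left side of (3) is weakly continuous and $\mathbb E\|X-Y\|_2^2$ is lower semicontinuous. The limit therefore satisfies both bounds. ∎

## Appendix D. Proof of Theorem 2

Fix $\alpha\in(0,1]$ and put $\beta=1/\alpha-1$. Let $Q_\pm\le P_\pm/\alpha$ be probability measures, and suppose some coupling of them disagrees in coordinate $i$ with probability $p_i$. For $\theta>0$, define
$$D(\theta)=\Big(\sum_i\min(p_i,\theta)^2\Big)^{1/2},\qquad j(\theta)=\min\{j\ge0:\ r_{j+1}\le\theta\}.$$

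**Lemma 3.** *Let $F=F_{j(\theta)}$, $J=J(F)$ and $\ell=\ell_F$. For every $\eta>0$ there are a constant $M=M(\kappa,\alpha,\eta)$ and a coupling $(X,Y)$ of $Q_+^F$ and $Q_-^F$ such that*
$$\mathbb E|\ell(X)-\ell(Y)|\le\sqrt{J+\beta}\,\big(M D(\theta)+\eta\sqrt J\big). \tag{5}$$
*Moreover, there is $C_1=C_1(\kappa,\alpha)$ such that*
$$J\le C_1\big(\beta+D(\theta)^2\big), \tag{6}$$
$$\sum_{i:\,r_i>\theta}r_i\le C_1\Big(\frac\beta\theta+\sum_ip_i\Big). \tag{7}$$

*Proof.* Write $\rho_i=\rho_i(F)$. By Lemma 2, $\rho_i\lesssim\theta$ and $\sum_i\rho_i^2\lesssim J$.

*Choice of the coupling.* Both $\mathrm{KL}(Q_\pm^F\|P_\pm^F)$ and $\chi^2(Q_\pm^F\|P_\pm^F)$ are at most $\beta$. By Cauchy–Schwarz and Lemma 2(c),
$$|\mathbb E_{Q_\pm}\ell-\mathbb E_\pm\ell|\lesssim\sqrt{\beta J}. \tag{8}$$
It follows that
$$\mathrm{KL}(Q_-^F\|P_+^F)=\mathrm{KL}(Q_-^F\|P_-^F)-\mathbb E_{Q_-}\ell\lesssim J+\beta .$$

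Let $G=\{i\in F:p_i\le\theta\}$. Apply Lemma 1 with $\gamma=P_+^F$ and $w_i=\rho_i\mathbf 1[i\in G]$. The resulting coupling satisfies
$$\sum_{i\in G}\rho_i\,\mathbb E|\Phi(X_i)-\Phi(Y_i)|\le\sum_{i\in G}\rho_ip_i\lesssim\sqrt J\,D(\theta),\qquad \mathbb E\|X-Y\|_2^2\lesssim J+\beta. \tag{9}$$
For the remaining coordinates, $\sum_{i\in F\setminus G}\rho_i^2\lesssim\theta^2|F\setminus G|\le D(\theta)^2$.

*Proof of (5).* Since $\ell$ is quadratic,
$$\ell(X)-\ell(Y)=\sum_i(X_i-Y_i)g_i,\qquad g_i=\tfrac12\big(\partial_i\ell(X)+\partial_i\ell(Y)\big).$$
Under $P_\pm$, the variable $\partial_i\ell$ is Gaussian. Hence $\mathbb Eg_i^2\le\rho_i^2/\alpha$ and $\mathbb Eg_i^4\le3\rho_i^4/\alpha$.

For $t\ge1$, let $E_i$ be the event that $|X_i|\le t$, $|Y_i|\le t$ and $|g_i|\le t\rho_i$. By (1) and Markov's inequality, $\mathbb P(E_i^c)\lesssim1/(\alpha t^2)$. By Cauchy–Schwarz, $\mathbb E[g_i^2\mathbf 1_{E_i^c}]\lesssim\rho_i^2/(\alpha t)$.

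On $E_i$ we have
$$|(X_i-Y_i)g_i|\le\frac t{\phi(t)}\,\rho_i\,|\Phi(X_i)-\Phi(Y_i)|.$$
Use this and the first bound in (9) for the terms with $i\in G$ on $E_i$. Use Cauchy–Schwarz and the second bound in (9) for all the other terms. We obtain
$$\mathbb E|\ell(X)-\ell(Y)|\lesssim\frac t{\phi(t)}\sqrt J\,D(\theta)+\sqrt{J+\beta}\,\Big(\frac J{\alpha t}+\frac{D(\theta)^2}\alpha\Big)^{1/2}.$$
Taking $t$ large in terms of $\kappa,\alpha,\eta$ proves (5).

*Proof of (6).* By (8), the left side of (5) is at least $J-C\sqrt{\beta J}$, where $C=C(\kappa)$. This is at least $\frac34J-C^2\beta$. For $\eta=\frac14$, the right side of (5) is at most $\frac12(J+\beta)+M^2D(\theta)^2$. Rearranging gives (6).

*Proof of (7).* If $r_i\le s$, then $i>j(s)$. Applying (6) at scale $s$ gives
$$\sum_ir_i^2\,\mathbf 1[r_i\le s]\le\tfrac14J(F_{j(s)})\le\tfrac14C_1\big(\beta+D(s)^2\big).$$
Integrate against $s^{-2}ds$ over $(\theta,\infty)$. On the left, each $r_i>\theta$ contributes exactly $r_i$. On the right, use $\int_0^\infty\min(p,s)^2s^{-2}ds=2p$. ∎

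*Proof of Theorem 2.* For $A\subseteq\mathbb R^d$, let $A^m$ be the set of points within Hamming distance $m$ of $A$. The relation $\|x-x'\|_0\le2k$ is closed. Strassen's theorem [Vil03, Theorem 1.27] and inner regularity therefore give
$$\omega:=\max_{X\sim P_+,\,Y\sim P_-}\mathbb P(\|X-Y\|_0\le2k)=\inf_{A\text{ compact}}\big(1-P_+(A)+P_-(A^{2k})\big).$$
The classifier that returns $+1$ exactly on $A^k$ has robust error at most half of the expression in the infimum. Hence $\mathcal L^*(k)\le\omega/2$. If $\omega\le2\varepsilon$, the theorem holds with $j=0$.

Otherwise, condition an optimal coupling on the event $\|X-Y\|_0\le2k$. Its marginals satisfy $Q_\pm\le P_\pm/\omega$, and its disagreement probabilities satisfy $\sum_ip_i\le2k$. Thus Lemma 3 applies with $\alpha=2\varepsilon$.

Let $\theta=\delta'/k$, where $\delta'\in(0,1]$ is chosen below. Put $j=j(\theta)$ and $F=F_j$. Then $r_i>\delta'/k$ for all $i\le j$, and (7) gives
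$$r_1+\dots+r_j\le C_1(\beta/\delta'+2)\,k .$$

Also $D(\theta)^2\le\theta\sum_ip_i\le2\delta'$, so (6) gives $J(F)\le C_1(\beta+2)$. This bound does not depend on $\delta'$. In (5), first choose $\eta$ and then $\delta'$, both depending only on $\kappa$ and $\varepsilon$, so that the coupling of Lemma 3 satisfies
$$\mathbb E|\ell_F(X)-\ell_F(Y)|\le\varepsilon^2 .$$

Let $u$ be uniform on $[0,\varepsilon]$ and independent of $(X,Y)$. The event $\ell_F(Y)\le u<\ell_F(X)$ has probability at most $\varepsilon$. Using $Q_\pm\le P_\pm/\omega$ and (2), we get
$$1-\varepsilon\le\mathbb P(\ell_F(X)\le u)+\mathbb P(\ell_F(Y)>u)\le\frac{2\,\mathsf{Bayes}(F)+\varepsilon}\omega .$$
Since $\omega\le1$, this gives $\mathcal L^*(k)\le\omega/2\le\mathsf{Bayes}(F)+\varepsilon$. ∎

## Appendix E. Proof of Theorem 3

For Gaussians $p,q$, define the metric
$$\Delta(p,q)=\|m_p-m_q\|_1+\|\Sigma_p-\Sigma_q\|_{\rm row}.$$

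**Lemma 4.** *If $\Sigma_p,\Sigma_q\succeq2\sigma^2I$ with $0<\sigma\le1$, then $W_0(p,q)\le\sigma^{-2}\Delta(p,q)$.*

*Proof.* The Hamming metric is lower semicontinuous. By Kantorovich–Rubinstein duality [Vil03, Theorem 1.14], $W_0(p,q)$ is the supremum of $\mathbb E_pf-\mathbb E_qf$ over measurable $f$ with $|f(x)-f(x')|\le\|x-x'\|_0$. Such an $f$ is bounded.

Let $\xi$ be a standard Gaussian vector, and set $f_1(z)=\mathbb Ef(z+\sigma\xi)$ and $f_2(z)=\mathbb Ef_1(z+\sigma\xi)$. Since $f$ varies by at most $1$ along coordinate $i$,
$$|\partial_if_1(z)|=\sigma^{-1}|\mathbb E\,\xi_if(z+\sigma\xi)|\le\sigma^{-1}.$$
It follows that $|\partial_if_2|\le\sigma^{-1}$ and
$$\|\nabla\partial_if_2(z)\|_2=\sigma^{-1}\|\mathbb E\,\xi\,\partial_if_1(z+\sigma\xi)\|_2\le\sigma^{-2}.$$

Interpolate the mean and covariance linearly from $q$ to $p$, and let $z_t\sim\mathcal N(m_t,\Sigma_t-2\sigma^2I)$. Then $\mathbb Ef_2(z_0)=\mathbb E_qf$ and $\mathbb Ef_2(z_1)=\mathbb E_pf$. If $S+S^{\mathsf T}=\Sigma_p-\Sigma_q$, then
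$$\frac d{dt}\mathbb Ef_2(z_t)=\langle m_p-m_q,\mathbb E\nabla f_2(z_t)\rangle+\sum_i\langle S_i,\mathbb E\nabla\partial_if_2(z_t)\rangle\le\sigma^{-2}\Big(\|m_p-m_q\|_1+\sum_i\|S_i\|_2\Big).$$
Integrate over $t$ and minimize over $S$. ∎

*Proof of Theorem 3.* By Markov's inequality, the move of Section 3.2 exceeds the budget with probability at most $W_0(P_+,H^F)/k$, given $y=+1$. The Bayes error between $H^F$ and $P_-$ is $\mathsf{Bayes}(F)$. This proves the first claim.

The law $H^F$ is Gaussian. It is obtained from a Gaussian with block-diagonal covariance between $I$ and $\kappa I$ by the map $(z,z')\mapsto(z,z'+Lz)$. Here $L$ is the regression matrix of $x_{F^c}$ on $x_F$ under $P_-$, and its operator norm is at most $\kappa$. The map and its inverse have norm at most $1+\kappa$. So the covariance of $H^F$ has all eigenvalues $\asymp1$, and Lemmas 2(a) and 4 apply to hybrids.

Let $G\subseteq F$. Then
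$$\mathrm{KL}(H^F\|H^G)=\mathbb E_+(\ell_F-\ell_G)\le J(F)-J(G).$$
The two hybrids have the same marginal on $G$. Their mean difference is therefore supported on $G^c$, and their covariance difference $A$ vanishes on $G\times G$. We can write $A=S+S^{\mathsf T}$, where $S$ has nonzero rows only in $G^c$ and $\|S\|_{\rm HS}\le\|A\|_{\rm HS}$. Cauchy–Schwarz and Lemma 2(a) give
$$\Delta(H^F,H^G)\lesssim\sqrt{|G^c|\,\big(J(F)-J(G)\big)}. \tag{10}$$
Since $H^{[d]}=P_+$, this and Lemma 4 prove the second claim.

For the third claim, we pass from $F_0$ to $F_j$ in dyadic stages. For each $s\ge0$ with $2^s\le j$, stage $s$ goes from $F_{2^s-1}$ to $F_n$, where $n=\min(2^{s+1}-1,j)$. By Lemma 2(d), the decrease of $J$ in this stage is $\lesssim2^sr_l^2$ for every $l\le2^s$. By (10), the length of the stage in the metric $\Delta$ is
$$\lesssim2^s\min_{l\le2^s}r_l\le2\sum_{2^{s-1}<l\le2^s}r_l .$$
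Summing over $s$ gives
$$\Delta(P_+,H^{F_j})\lesssim r_1+\dots+r_j, \tag{11}$$
and Lemma 4 completes the proof. ∎

## Appendix F. Proofs of Theorem 5 and Remark 1

*Proof of Theorem 5.* We have $H^{F_d}=P_-$. Lemma 4 and (11) give
$$W_0(P_+,P_-)\lesssim2\|\mu\|_1+\|\Sigma_+-\Sigma_-\|_{\rm row}\lesssim r_1+\dots+r_d .$$
For the converse, apply Lemma 3 to an optimal coupling of $P_+$ and $P_-$, with $\alpha=1$ and $\beta=0$. Letting $\theta\to0$ in (7) gives $\sum_ir_i\lesssim\sum_ip_i=W_0(P_+,P_-)$. ∎

*Proof of Remark 1.* Let $N=\{i:|\mu_i|>1\}$ and $n=|N|$. The model restricted to $N^c$ satisfies (1).

A coupling of the marginals on $N^c$ extends to a coupling of the full laws with at most $n$ further disagreements. Hence $W_0(P_+,H^{F_j})\lesssim r_1+\dots+r_j$ for $j\ge n$. For $j<n$, this distance is at most $j$. The first claim of Theorem 3 did not use (1), so the lower bound in Theorem 4 and the upper bound on $W_0$ both follow.

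For the other directions, consider
$$f(x)=\sum_{i\in N}\big(\Phi(\mathrm{sgn}(\mu_i)x_i)-\tfrac12\big).$$
It changes by at most $1$ when one coordinate changes. It satisfies $\pm\mathbb E_\pm f\gtrsim n$, and $\mathrm{Var}_\pm f\lesssim n$ by the Poincaré inequality. Thus $W_0(P_+,P_-)\gtrsim n$. Also, $W_0(P_+,P_-)$ is at least the distance between the marginals on $N^c$. Together these give Theorem 5.

Finally, Chebyshev's inequality shows that $\mathrm{sgn}f$ has robust error at most $\varepsilon$ once $n\ge C(\kappa,\varepsilon)k$. For smaller $n$, ignore $N$ and apply Theorem 2 on $N^c$. The deleted coordinates add only $n\le C(\kappa,\varepsilon)k$ to the total score, which gives the upper bound in Theorem 4. ∎
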